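\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title[Extreme volumes and reflections]{Extreme volumes of $d$-quasi-copulas whose reflections are quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $d$-quasi-copula can give a box a volume that is exponentially large in $d$, and for $d\ge3$ its reflections need not be quasi-copulas. We show that these two facts are quantitatively linked. If all $2^d$ reflections are quasi-copulas, then all volumes lie in $[-\frac{d-1}{d+1},1]$. Both bounds are attained, the lower one on a single box. If only a prescribed set of $N$ reflections, including the identity, must give quasi-copulas, then the extreme volumes lie between $2^d/(20dN)$ and $2^d/N$ in absolute value, and both orders occur. They are asymptotic to $\pm2^d/(N\sqrt{2\pi d})$ if $N=o(\sqrt d)$, or if the set is well separated in Hamming distance, as almost all sets of subexponential size are. In particular, radial symmetry asymptotically halves the extreme volumes.
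\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

By Sklar's theorem \cite{Sklar}, copulas describe the dependence among the components of a random vector. Pointwise bounds on sets of copulas belong to the larger class of quasi-copulas, which goes back to \cite{ANS} and is surveyed in \cite{AMD20}. Two properties are lost in passing to this class. One is that boxes have nonnegative volume. The other is the freedom to reverse the direction of some of the variables. Reflections map copulas to copulas (see \cite{Fuchs}) and bivariate quasi-copulas to quasi-copulas, but the survival function of the trivariate lower Fr\'echet--Hoeffding bound already takes a negative value \cite[Example 2.5]{LP}. The subject of this paper is the relation between these two losses. We first fix the definitions.

Let $d\ge2$. A function $Q:[0,1]^d\to\RR$ is a \emph{$d$-quasi-copula} if it has the following properties.
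\begin{enumerate}
\item[(BC)] $Q(u)=0$ if some coordinate of $u$ is $0$, and $Q(u)=u_i$ if all coordinates other than $u_i$ are $1$.
\item[(MC)] $Q$ is nondecreasing in each variable.
\item[(LC)] $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$ for all $u,v$.
\end{enumerate}
The \emph{$Q$-volume} $V_Q(\cB)$ of a box $\cB=\prod_i[a_i,b_i]\subseteq[0,1]^d$ is the sum of the values of $Q$ at the vertices of $\cB$, with one factor $-1$ for each lower endpoint used. It is additive in each side of the box, and it is zero for degenerate boxes.

We regard $\sigma\in\{0,1\}^d$ both as a vertex of the unit cube and as an element of the group $\ZZ_2^d$. The \emph{reflection}, or flipping, of $Q$ by $\sigma$ is
\[
Q^\sigma(u):=V_Q(I_1\times\dots\times I_d),\qquad
I_i=\begin{cases}[0,u_i],&\text{if }\sigma_i=0,\\ [1-u_i,1],&\text{if }\sigma_i=1.\end{cases}
\]
If $Q$ satisfies (BC), then so does $Q^\sigma$, and $Q^0=Q$. The function $Q^{(1,\dots,1)}$ is the analogue of the survival copula, and $Q$ is \emph{radially symmetric} if this function equals $Q$.

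Open Problem 5 of \cite{AMD20} asks for the extreme values of $V_Q(\cB)$. For $d=2$ they are $-\frac13$ and $1$, and the minimum occurs only on $[\frac13,\frac23]^2$ \cite{NQRU}. The cases $d=3$ and $d=4$ are treated in \cite{DDU} and \cite{UF}. Bel\v sak, Omladi\v c, Vuk and Zalar \cite{BOVZ} computed both extremes up to $d=17$ by linear programming and found exponential growth. Omladi\v c, Vuk and Zalar then solved the problem in every dimension \cite{OVZ1} and studied it for $k$-increasing quasi-copulas \cite{OVZ2}.

Our question comes from a feature of the tables in \cite{BOVZ}. From $d=7$ on, all the extremal boxes listed there have the form $[a,1]^d$. The extreme volumes are therefore values of the reflection $Q^{(1,\dots,1)}$, which is thus exponentially far from being a quasi-copula. \emph{How much of the growth remains if this reflection, or several reflections, are required to be quasi-copulas?} Flippings of multivariate aggregation functions are studied in \cite{DFQ}, but we know of no work on this question.

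Throughout, $G$ is a subset of $\{0,1\}^d$ containing $0$, and $N:=|G|$. Let $\cQ_G$ be the set of quasi-copulas $Q$ such that $Q^\sigma$ is a quasi-copula for every $\sigma\in G$. Put
\[
M^+(G):=\sup_{Q\in\cQ_G,\ \cB}V_Q(\cB),\qquad
M^-(G):=-\inf_{Q\in\cQ_G,\ \cB}V_Q(\cB).
\]
The original problem is the case $G=\{0\}$. For $G=\{0,1\}^d$ we prove that the growth disappears:
\[
M^+(G)=1,\qquad M^-(G)=\frac{d-1}{d+1},
\]
and the minimum occurs only on $[\frac1{d+1},\frac d{d+1}]^d$. So the bivariate theorem of \cite{NQRU} extends to every dimension once the closure under reflections, automatic for $d=2$, is imposed. For every $G$ we show that $2^d/(20dN)\le M^\pm(G)\le2^d/N$, and that both orders occur. Finally, as $d\to\infty$,
\[
M^\pm(G)\sim\frac{2^d}{N\sqrt{2\pi d}},
\]
provided that $N=o(\sqrt d)$, or that $\log(dN)$ is of smaller order than the minimal Hamming distance in $G$. Under either condition, requiring $N$ reflections asymptotically divides the extreme volumes by $N$.

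The paper is organized as follows. Section \ref{sec:reduction} contains upper bounds obtained from a random walk (Theorem \ref{th:upper}) and reduces the construction of examples to arrays with $3^d$ entries (Theorem \ref{th:array}). Section \ref{sec:solution} contains the three results above (Theorems \ref{th:all}, \ref{th:general} and \ref{th:asymptotic}), a comparison with the unrestricted problem (Table \ref{tab}) and the cases that remain open.

\section{Reduction of the problem}
\label{sec:reduction}

This section has two main results, one for upper and one for lower bounds on $M^\pm(G)$. For $n\ge1$ put
\[
\kappa(n):=\binom{n-1}{\lfloor (n-1)/2\rfloor},\qquad\text{so that}\quad \kappa(n)\sim\frac{2^n}{\sqrt{2\pi n}}.
\]

\begin{theorem}
\label{th:upper}
Let $Q\in\cQ_G$ and let $\cB$ be a box.
\begin{enumerate}
\item $N|V_Q(\cB)|\le2^d$.
\item $N|V_Q(\cB)|\le\kappa(d)+2^{d+1}(\log_2N)/d$.
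\item If the restrictions of the elements of $G$ to some set of $m<d$ coordinates are pairwise distinct, then $N|V_Q(\cB)|\le2^m\kappa(d-m)$.
\end{enumerate}
\end{theorem}

For $N=1$ the bound $\kappa(d)$ is known. It follows from the bounds of Grabisch and Miranda \cite{GM} on the M\"obius inverse of a monotone set function.

An \emph{array} is a function $\omega:\{0,1,2\}^d\to\RR$. Its arguments are called \emph{cells}, and $(1,\dots,1)$ is the \emph{central cell}. We write $\omega(A)$ for the sum of $\omega$ over a set $A$ of cells and $\omega_{\rm tot}$ for the sum over all cells. A \emph{layer} is obtained by fixing one coordinate. For $n\in\{0,1,2\}$ let
\[
J(0,n):=\{0,\dots,2-n\},\qquad J(1,n):=\{n,\dots,2\}.
\]
A \emph{$\sigma$-plate} is a set of the form
\begin{equation}
\label{eq:plate}
P=\{y\in\{0,1,2\}^d:\ y_i=c,\ \ y_l\in J(\sigma_l,n_l)\text{ for all }l\ne i\},
\end{equation}
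where $1\le i\le d$ and $c,n_l\in\{0,1,2\}$. We denote by $L_P$ the layer $\{y_i=c\}$. It is itself the plate with all $n_l=0$.

\begin{theorem}
\label{th:array}
Let $\omega$ be an array in which every layer has positive mass. Assume that
\begin{equation}
\label{eq:admissible}
0\le\omega(P)\le\omega(L_P)\quad\text{for all }\sigma\in G\text{ and all $\sigma$-plates }P.
\end{equation}
Then there are $Q\in\cQ_G$ and a box $\cB$ with $V_Q(\cB)=\omega(1,\dots,1)/\omega_{\rm tot}$. Moreover, $Q^\sigma=Q$ whenever $\omega$ is invariant under replacing $y_l$ by $2-y_l$ simultaneously for all $l$ with $\sigma_l=1$.
\end{theorem}

This is the multilinear extension of \cite[Theorem 2.2]{BOVZ}, applied at several vertices of the cube at once. We illustrate it in dimension three.

\begin{ex}
Let $d=3$. Put mass $-2$ in the central cell, mass $1$ in each of its six neighbours, and $0$ elsewhere. The outer layers have mass $1$ and the middle layers have mass $2$. A plate containing the central cell contains two, three or four of its neighbours, and any other plate contains at most one. So \eqref{eq:admissible} holds for every $\sigma$. We obtain a quasi-copula that is invariant under all reflections and has a box of volume $-\frac12$.\hfill$\blacksquare$
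\end{ex}

The proofs need two auxiliary results. The first expresses the condition on reflections through volumes. For $d=2$ it amounts to the characterization in \cite{GQRS}. Volume criteria for multivariate flippings appear in \cite{DFQ}, and we claim no novelty for this lemma.

\begin{lemma}
\label{lem:edge}
Let $Q$ satisfy {\rm(BC)}.
\begin{enumerate}
\item If $Q^\sigma$ is a quasi-copula, then every box that meets an edge of $[0,1]^d$ with endpoint $\sigma$ has nonnegative $Q$-volume.
\item All reflections of $Q$ are quasi-copulas if and only if every box that meets an edge of $[0,1]^d$ has nonnegative $Q$-volume.
\end{enumerate}
\end{lemma}

\begin{proof}
A box meets the edge at $\sigma$ in direction $i$ exactly when its $l$-th side contains $\sigma_l$ for all $l\ne i$. The volumes of these boxes are the increments of $Q^\sigma$ in the $i$-th variable. This proves everything except (LC) in the ``if'' part of (2).

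Take such a box, with $i$-th side $[s,t]$. The slab $\{s\le u_i\le t\}$ has volume $t-s$ by (BC). Cutting it once in each of the other directions gives $2^{d-1}$ boxes, one of which is the given box. All of them meet an edge, so each has volume in $[0,t-s]$. This is (LC) in one variable, and (LC) follows by the triangle inequality.
\end{proof}

Fix $Q$ and $\cB=\prod_i[a_i,b_i]$, and put $O_i(0):=[0,a_i]$ and $O_i(1):=[b_i,1]$. For $T\subseteq\{1,\dots,d\}$ let $\cB_\sigma(T)$ be the box whose $i$-th side is $O_i(\sigma_i)$ if $i\in T$, and $O_i(\sigma_i)\cup[a_i,b_i]$ if $i\notin T$. Define
\[
f_\sigma(T):=V_Q(\cB_\sigma(T)).
\]
For a set function $f$ we write $s(f):=\sum_Tf(T)$.

\begin{lemma}
\label{lem:f}
Let $Q$ satisfy {\rm(BC)}. For disjoint sets $T$ and $K$, the sum
\[
\sum_{A\subseteq K}(-1)^{|A|}f_\sigma(T\cup A)
\]
is the volume of the box obtained from $\cB_\sigma(T)$ by replacing its $i$-th side by $[a_i,b_i]$ for all $i\in K$. Moreover,
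\begin{equation}
\label{eq:f}
V_Q(\cB)=\sum_T(-1)^{|T|}f_\sigma(T)\quad\text{for every }\sigma,
\qquad\qquad\sum_{\sigma\in\{0,1\}^d}s(f_\sigma)=2^d.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is the additivity of $V_Q$ in each side. Taking $K=\{1,\dots,d\}$ gives the first identity in \eqref{eq:f}. The second holds because the four intervals $[0,a_i]$, $[a_i,1]$, $[0,b_i]$, $[b_i,1]$ cover $[0,1]$ twice and $V_Q([0,1]^d)=1$.
\end{proof}

We can now prove both theorems. In the first proof we show that, although $Q$ has no probabilistic meaning, the volumes of the boxes at the vertices in $G$ are probabilities in a single random experiment. The majority rule used there is the halving algorithm of learning theory \cite{Lit}.

\begin{proof}[Proof of Theorem \ref{th:upper}]
For $x\in\{-1,1\}^d$ put $z_i=a_i$ if $x_i=-1$ and $z_i=b_i$ if $x_i=1$. For a word $\pi\in\{0,1\}^k$, $0\le k\le d$, let
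\[
p_x(\pi):=V_Q\big(I_1\times\dots\times I_k\times[0,1]^{d-k}\big),\qquad
I_i=\begin{cases}[0,z_i],&\text{if }\pi_i=0,\\ [z_i,1],&\text{if }\pi_i=1.\end{cases}
\]
This number depends on $x$ only through $x_1,\dots,x_k$, and it is $1$ for the empty word. For $k<d$ we have $p_x(\pi)=p_x(\pi0)+p_x(\pi1)$. If $\pi$ is a prefix of an element of $G$, then both summands are nonnegative by Lemma \ref{lem:edge}(1).

Let $X_1,\dots,X_d$ be independent uniform signs. We generate a random word $Z\in\{0,1\}^d$ letter by letter. Suppose that the first $k-1$ letters form the word $\pi$. If $\pi$ is a prefix of an element of $G$ and $p_X(\pi)>0$, let $Z_k=c$ with probability $p_X(\pi c)/p_X(\pi)$. Otherwise let $Z_k=0$. Step $k$ uses only $X_1,\dots,X_k$ among the signs, so
\begin{equation}
\label{eq:indep}
X_k\text{ is independent of }(X_1,Z_1,\dots,X_{k-1},Z_{k-1}).
\end{equation}
For $\sigma\in G$ the transition probabilities telescope:
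\[
\Pr(Z=\sigma\mid X=x)=p_x(\sigma)=f_\sigma\big(\{i:(-1)^{\sigma_i}x_i=-1\}\big).
\]
(If $p_x$ vanishes on a prefix of $\sigma$, then all three terms are zero.) Hence $2^d\Pr(Z=\sigma)=s(f_\sigma)\ge|V_Q(\cB)|$ by \eqref{eq:f}. Summing over $\sigma\in G$ proves (1).

For $\sigma\in G$ and any $k$ we also get
\[
2^d\,\EE\big[\one_{\{Z=\sigma\}}(-1)^{\sigma_k}X_k\big]
=\sum_{T\not\ni k}\big(f_\sigma(T)-f_\sigma(T\cup\{k\})\big).
\]
The terms on the right are nonnegative by Lemmas \ref{lem:edge} and \ref{lem:f}, and their sum with signs $(-1)^{|T|}$ is $V_Q(\cB)$. Therefore
\begin{equation}
\label{eq:drift}
\EE\big[\one_{\{Z\in G\}}(-1)^{Z_k}X_k\big]\ge2^{-d}N|V_Q(\cB)|,\qquad k=1,\dots,d.
\end{equation}

Let $\widehat Z_k$ be the more frequent $k$-th letter among the elements of $G$ that begin with $Z_1\dots Z_{k-1}$, taking $0$ if there is a tie or no such element. By \eqref{eq:indep}, the variables $Y_k:=(-1)^{\widehat Z_k}X_k$ are independent uniform signs. Recall that the positive part of a sum of $n$ such signs has mean $n2^{-n}\kappa(n)$.

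Each $k$ with $Z_k\ne\widehat Z_k$ at least halves the number of elements of $G$ that agree with $Z$ so far. If $Z\in G$, there are thus at most $\log_2N$ such indices. Consequently
\[
\one_{\{Z\in G\}}\sum_{k=1}^d(-1)^{Z_k}X_k\le\Big(\sum_{k=1}^dY_k\Big)^++2\log_2N.
\]
Taking expectations and using \eqref{eq:drift} proves (2).

For (3), order the coordinates so that the $m$ given ones come first. If $Z\in G$, then $Z_k=\widehat Z_k$ for all $k>m$. Summing \eqref{eq:drift} over $k>m$ gives
\[
(d-m)2^{-d}N|V_Q(\cB)|\le\EE\Big(\sum_{k>m}Y_k\Big)^+=(d-m)2^{m-d}\kappa(d-m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:array}]
We may assume that $\omega_{\rm tot}=1$. Choose $0<a_i<b_i<1$ so that $a_i$, $b_i-a_i$ and $1-b_i$ are the masses of the three layers in direction $i$. These points cut $[0,1]^d$ into $3^d$ boxes, one for each cell. Spread the mass of each cell uniformly over its box. Let $Q$ be the distribution function of the resulting signed measure, and let $\cB$ be the central box. The measure has uniform margins, so $Q$ satisfies (BC), and $V_Q(\cB)=\omega(1,\dots,1)$.

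The function $Q^\sigma$ is the distribution function of the reflected measure, which proves the assertion on invariance. It is multilinear on each box of the reflected grid. Its difference quotient along an edge of that grid is either $0$ or $\omega(P)/\omega(L_P)$ for a $\sigma$-plate $P$. Inside a box, each partial derivative is a convex combination of such quotients. For $\sigma\in G$ it therefore lies in $[0,1]$, which gives (MC) and (LC).
\end{proof}

\section{Extreme volumes for given sets of reflections}
\label{sec:solution}

We treat the full set of reflections in Subsection \ref{sub:all}, arbitrary sets in Subsection \ref{sub:general}, and small or well separated sets in Subsection \ref{sub:asymptotic}. Subsection \ref{sub:conclusion} compares the answers.

\subsection{All reflections}
\label{sub:all}

For $1\le k\le d$ let $\mathcal S_k$ be the class of functions that satisfy (BC) and give nonnegative volume to every box meeting a $k$-dimensional face of $[0,1]^d$. By Lemma \ref{lem:edge} we have $\mathcal S_1=\cQ_{\{0,1\}^d}$, while $\mathcal S_d$ is the class of copulas. In general, $\mathcal S_k$ consists of the quasi-copulas all of whose reflections are $k$-dimensionally increasing quasi-copulas in the sense of \cite{AMD17}. One argument covers this whole chain of classes.

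\begin{theorem}
\label{th:all}
Let $1\le k<d$. For every $Q\in\mathcal S_k$ and every box $\cB$,
\[
-\frac{d-k}{d+k}\le V_Q(\cB)\le1.
\]
Both bounds are attained by a member of $\mathcal S_k$ that is invariant under all reflections. If the lower bound is attained, then
\[
\cB=\Big[\frac1{d+k},\,1-\frac1{d+k}\Big]^d.
\]
In particular, $M^+(\{0,1\}^d)=1$ and $M^-(\{0,1\}^d)=\frac{d-1}{d+1}$.
\end{theorem}

The proof rests on an inequality for set functions. Call a function $f$ on the subsets of $\{1,\dots,d\}$ \emph{$k$-decreasing} if $\sum_{A\subseteq K}(-1)^{|A|}f(T\cup A)\ge0$ for all disjoint $T,K$ with $0\le|K|\le k$. In particular, such an $f$ is nonnegative. Put $w(f):=-\sum_T(-1)^{|T|}f(T)$.

\begin{lemma}
\label{lem:set}
Let $d\ge1$ and $0\le k\le d$. Every $k$-decreasing $f$ satisfies
\[
w(f)\le\frac{d-k}{d+k}\,s(f).
\]
If $1\le k<d$ and equality holds, then $f(T)=s(f)/(d+k)$ for $|T|=1$ and $f(T)=0$ for $|T|\ge2$.
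\end{lemma}

\begin{proof}
The cases $k=0$ and $k=d$ follow from the definition, and they cover $d=1$. Let $1\le k<d$ and use induction on $d$. We may assume that $s(f)=1$. For $T\subseteq\{1,\dots,d-1\}$ put $f_0(T)=f(T)$ and $f_1(T)=f(T\cup\{d\})$, and let $p=s(f_1)$. Then $f_0$ is $k$-decreasing, $f_1$ is nonnegative and $f_0-f_1$ is $(k-1)$-decreasing. Hence
\begin{align}
w(f)&=w(f_0)-w(f_1)\le\frac{d-1-k}{d-1+k}(1-p)+p,\label{eq:first}\\
w(f)&=w(f_0-f_1)\le\frac{d-k}{d+k-2}(1-2p).\notag
\end{align}
The first bound is strictly increasing in $p$ and the second is strictly decreasing. Both equal $\frac{d-k}{d+k}$ at $p=\frac1{d+k}$. This proves the inequality.

Equality forces $p=\frac1{d+k}$ and, in \eqref{eq:first}, $-w(f_1)=s(f_1)$. So $f_1$ vanishes on sets of odd size, and in particular $f(\{i,d\})=0$ for $i<d$. Any coordinate can play the role of $d$. Thus $f$ vanishes on all pairs and, being nonnegative and decreasing, on all larger sets. It follows that $f(\{i\})=\frac1{d+k}$ for every $i$.
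\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
By Lemma \ref{lem:f}, every $f_\sigma$ is $k$-decreasing and $V_Q(\cB)=-w(f_\sigma)$. Lemma \ref{lem:set} gives
\begin{equation}
\label{eq:each}
-\frac{d-k}{d+k}\,s(f_\sigma)\le V_Q(\cB)\le s(f_\sigma).
\end{equation}
The average of $s(f_\sigma)$ over all $\sigma$ is $1$ by \eqref{eq:f}. This proves both bounds.

Suppose that the lower bound is attained. Then the left inequality in \eqref{eq:each} is an equality for every $\sigma$, and $s(f_\sigma)=1$. Consider the $3^d$ boxes into which the points $a_i,b_i$ cut the cube. By Lemma \ref{lem:f} and the equality case of Lemma \ref{lem:set}, a box with exactly one outer side has volume $\frac1{d+k}$, and a box with two or more outer sides has volume $0$. Adding the volumes over an outer layer and using (BC), we get $a_i=1-b_i=\frac1{d+k}$.

To attain the lower bound, put mass $-(d-k)$ in the central cell, mass $1$ in each of its $2d$ neighbours, and $0$ elsewhere. The total mass is $d+k$, and the layers have masses $1$ and $d+k-2>0$. Define $Q$ as in the proof of Theorem \ref{th:array}. It satisfies (BC), is invariant under all reflections, and gives the central box the volume $-\frac{d-k}{d+k}$.

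Now take a box that meets a $k$-dimensional face. Its volume is a nonnegative combination of masses of product sets in which $k$ factors are singletons and $d-k$ factors have the form $J(\sigma_l,n_l)$. If such a set contains the central cell, then it contains at least $d-k$ of its neighbours. All these masses are therefore nonnegative, and $Q\in\mathcal S_k$. The upper bound is attained on $[0,1]^d$.
\end{proof}

\subsection{Arbitrary sets of reflections}
\label{sub:general}

The size of $G$ determines the extreme volumes up to a factor of order $d$.

\begin{theorem}
\label{th:general}
For every $d\ge2$ and every $G$,
\begin{equation}
\label{eq:general}
\frac{2^d}{20\,dN}\le M^\pm(G)\le\frac{2^d}N.
\end{equation}
For $1\le v\le2^{d/2}$, the least size of a set $G$ with $M^+(G)\le v$ and $M^-(G)\le v$ lies between $2^d/(20dv)$ and $8\cdot2^d/(dv)$.
\end{theorem}

Theorem \ref{th:all} shows that the upper order in \eqref{eq:general} occurs. The second assertion shows that the lower order occurs as well, and it relies on Hamming codes \cite{Ham}. If $n+1$ is a power of two, the Hamming code $H_n$ is a subgroup of $\ZZ_2^n$ with $2^n/(n+1)$ elements, and every word differs from some element of $H_n$ in at most one coordinate.

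\begin{proposition}
\label{prop:hamming}
If $G=H_n\times\{0,1\}^{d-n-q}\times\{0\}^q$, then $M^\pm(G)\le2^q=\dfrac{2^d}{(n+1)N}$.
\end{proposition}

\begin{proof}
Let $Q\in\cQ_G$. Every vertex $\tau\in\{0,1\}^{d-q}\times\{0\}^q$ lies on an edge with an endpoint in $G$. So $f_\tau\ge0$ by Lemma \ref{lem:edge}, and $|V_Q(\cB)|\le s(f_\tau)$ by \eqref{eq:f}. Summing over these $\tau$ and using additivity in the first $d-q$ sides, we get
\[
2^{d-q}|V_Q(\cB)|\le2^{d-q}\sum_{z\in\prod_{i>d-q}\{a_i,b_i\}}Q(1,\dots,1,z)\le2^d.\qedhere
\]
\end{proof}

The following array is used here and in the next subsection. For $\rho\in G$ let $\mu_\rho$ be the product probability on $\{0,1,2\}^d$ whose $l$-th factor gives weight $1-\frac1d$ to $2\rho_l$ and weight $\frac1{2d}$ to each of the other two values. Put $\mu:=\frac1N\sum_{\rho\in G}\mu_\rho$. For $\sigma\in G$, every $\sigma$-plate $P$ satisfies
\begin{equation}
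\label{eq:mu}
\mu(P)\ge\frac{\mu_\sigma(P)}N\ge\frac1{2dN}\Big(1-\frac1d\Big)^{d-1}\ge\frac1{6dN}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:general}]
The upper bound is Theorem \ref{th:upper}(1). For the lower bound let $\varphi$ be the $d$-fold tensor power of $(-1,2,-1)$, and put
\[
\omega:=\mu\pm\frac{\varphi}{16dN}.
\]
The array $\varphi$ has mass zero on every plate \eqref{eq:plate} with some $n_l=0$, and in particular on every layer. If all $n_l\ge1$, then $|\varphi(P)|\le2$, and for $\sigma\in G$ we have
\[
\mu(L_P\setminus P)\ge\frac1{2dN}\Big(1-\Big(1-\frac1{2d}\Big)^{d-1}\Big)\ge\frac1{8dN}.
\]
Together with \eqref{eq:mu} this gives \eqref{eq:admissible}. The total mass is $1$, and the central cell has mass $(2d)^{-d}\pm2^d/(16dN)$. Theorem \ref{th:array} now proves the bound for $M^+(G)$. By Theorem \ref{th:all} we have $M^-(G)\ge\frac13$, so
\[
\frac{2^d}{16dN}\le M^-(G)+\frac1{16}\le\frac54M^-(G).
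\]
This completes the proof of \eqref{eq:general}, which also gives the lower bound on the size of $G$.

For the upper bound on the size, apply Proposition \ref{prop:hamming} with $q=\lfloor\log_2v\rfloor$ and with the largest $n\le d-q$ such that $n+1$ is a power of two. Then $n+1>d/4$ and $N=2^{d-q}/(n+1)\le8\cdot2^d/(dv)$.
\end{proof}

\subsection{Small or well separated sets of reflections}
\label{sub:asymptotic}

Let $\Delta(G)$ be the least number of coordinates in which two distinct elements of $G$ differ, with $\Delta(\{0\}):=d$.

\begin{theorem}
\label{th:asymptotic}
Let $d\to\infty$, and let the sets $G=G_d$ satisfy one of the conditions
\[
\text{\rm(a)}\quad N=o(\sqrt d),\qquad\qquad\text{\rm(b)}\quad\log(dN)=o(\Delta(G)).
\]
Then
\[
M^\pm(G)=(1+o(1))\,\frac{2^d}{N\sqrt{2\pi d}}.
\]
If the sets $G$ are groups, the same formula holds for the extreme volumes of the quasi-copulas with $Q^\sigma=Q$ for all $\sigma\in G$.
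\end{theorem}

We do not claim the case $G=\{0\}$ as new, since the exact values are known there \cite{OVZ1}.

\begin{ex}
Let $G=\{(0,\dots,0),(1,\dots,1)\}$. For $Q\in\cQ_G$ every box $[a,1]^d$ has volume in $[0,1]$, so the extremal examples of \cite{BOVZ} for $d\ge7$ are excluded. Nevertheless, the extreme volumes are asymptotic to $\pm2^{d-1}/\sqrt{2\pi d}$, which is half of the unrestricted ones. The same is true for radially symmetric quasi-copulas.\hfill$\blacksquare$
\end{ex}

\begin{ex}
Let $\log N=o(d)$, and choose $G$ uniformly among the $N$-element sets containing $0$. By Hoeffding's inequality and a union bound over pairs, $\Delta(G)<d/4$ has probability at most $N^2e^{-d/8}$, which tends to $0$. So the theorem applies to almost all sets of any given subexponential size.\hfill$\blacksquare$
\end{ex}

The optimal solutions in \cite{BOVZ} are staircases that rise at every second level. We imitate this pattern by a slowly increasing sequence plus an alternating one. Each vertex in $G$ gets its own copy of the increasing part, with mass about $1/N$, while a single alternating part serves all the vertices. To keep the copies from disturbing each other, we need control of differences of all orders.

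For sequences on $\ZZ$ let $E$ be the shift, $(Eg)(j)=g(j+1)$, and let $D:=E-1$. Call a positive sequence $g$ \emph{$t$-slow} if $|D^kg|\le t^kg$ for all $k\ge1$. Sums and shifts of $t$-slow sequences are $t$-slow. For $0<t<1$ such a sequence satisfies $(1-t)g\le Eg\le(1+t)g$, and therefore
\begin{equation}
\label{eq:slow}
|E^pD^kg|\le(1-t)^{-|p|}\,t^kg\qquad(p\in\ZZ,\ k\ge0).
\end{equation}

\begin{lemma}
\label{lem:kernel}
There is an absolute constant $C$ with the following property. For all $0<t<1$ and $j_0\in\RR$ there is a $t$-slow sequence $\beta$ such that
\[
\sum_j\beta(j)=1,\qquad\sum_{|j-j_0|>R}\beta(j)\le\frac C{tR}\quad(R\ge1).
\]
The sequence $\alpha(j):=\sum_{k<j}\beta(k)$ is also $t$-slow, and $D\alpha=\beta\le t\alpha\le t$.
\end{lemma}

\begin{proof}
Below, $C_1,C_2,\dots$ are absolute constants. The function
\[
b(x):=\frac{x-\sin x}{x^3}=\frac14\int_{-1}^1(1-|\xi|)^2e^{\mathrm i\xi x}\,d\xi
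\]
lies between two positive multiples of $(1+x^2)^{-1}$. For $k\ge1$ the function $\xi^k(1-|\xi|)^2$ is continuously differentiable and vanishes at $\pm1$ together with its derivative. Away from $0$, its second derivative is bounded by $4(k+2)^2$. Two integrations by parts give $|b^{(k)}(x)|\le C_1k^2/(1+x^2)$.

Let $0<\eta\le1$ and $g(j):=b(x_j)$, where $x_j=\eta(j-j_0)$. By the mean value theorem for differences, $D^kg(j)=\eta^kb^{(k)}(x_j+y)$ for some $y\in[0,k]$. Since $1+x^2\le2(1+y^2)(1+(x+y)^2)$, we obtain
\[
|D^kg|\le C_2k^4\eta^kg\le(C_3\eta)^kg
\]
with $C_3\ge1$. Take $\eta=t/C_3$ and $\beta=g/\sum_jg(j)$. The tail bound follows from $\sum_jg(j)\ge1/(C_4\eta)$ and $\sum_{|j-j_0|>R}g(j)\le C_5/(\eta^2R)$.

Finally, $\beta(j)=\sum_{k<j}D\beta(k)\le t\alpha(j)$. Hence $|D^k\alpha|=|D^{k-1}\beta|\le t^k\alpha$ for $k\ge1$.
\end{proof}

Fix $0<t\le\frac1{10}$ and put $\theta:=1-t$. Take $\alpha$ and $\beta$ from Lemma \ref{lem:kernel} with $j_0=3d/2$. Define commuting operators
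\begin{align*}
A_0&=E^2,&A_1&=E-E^2,&A_2&=\theta-E,\\
B_0&=E^2,&B_1&=-E-E^2,&B_2&=E^2,
\end{align*}
and arrays
\[
\lambda_\rho(y):=(1+2t)\one_{\{y=2\rho\}}-\Big(\prod_{l=1}^dA_{|y_l-2\rho_l|}\,\alpha\Big)(0),
\qquad
\chi(y):=\Big(\prod_{l=1}^dB_{y_l}\,\beta\Big)(0),
\]
where $\rho\in\{0,1\}^d$. To a $\sigma$-plate $P$ as in \eqref{eq:plate} we attach the numbers
\[
\ell:=|\{l\ne i:n_l=0\}|,\qquad r(\rho):=|\{l\ne i:n_l>0,\ \rho_l\ne\sigma_l\}|.
\]
The next proposition collects all the estimates needed for these arrays.

\begin{proposition}
\label{prop:plates}
For every $\sigma$-plate $P$ there is a number $h\in(0,2t\theta^\ell]$ such that the following hold for all $\rho\in\{0,1\}^d$.
\begin{enumerate}
\item If $r(\rho)=0$, then $\lambda_\rho(P)\ge h$.
\item If $r(\rho)\ge1$, then $\lambda_\rho(P)\ge-5(4t)^{\max\{r(\rho)-1,\,1\}}h$.
\item $\lambda_\rho(P)\le\lambda_\rho(L_P)+4t$.
\item $|\chi(P)|\le(2+t)h$.
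\end{enumerate}
\end{proposition}

\begin{proof}
Put $j:=\sum_{l\ne i}n_l$ and $r:=r(\rho)$, and define
\[
h:=\begin{cases}\theta^\ell\beta(j+1),&\text{if }c=1,\\ \theta^\ell\big(\beta(j)+t\alpha(j)\big),&\text{if }c\ne1.\end{cases}
\]
Since $\beta\le t\alpha\le t$ and $\beta(j+1)\le2\beta(j)$, we have $\theta^\ell\beta(j+1)\le h\le2t\theta^\ell$.

The sum of $A_{|y-2\rho_l|}$ over $y\in J(\sigma_l,n)$ is $\theta$ if $n=0$. For $n\ge1$ it is $E^n$ if $\rho_l=\sigma_l$, and $\theta-E^{3-n}$ if $\rho_l\ne\sigma_l$. It follows that
\begin{equation}
\label{eq:lambda}
\lambda_\rho(P)=(1+2t)\one_{\{c=2\rho_i,\ r=0\}}+\theta^\ell(Ug)(j),
\end{equation}
where $g=-A_{|c-2\rho_i|}\alpha$, and $U$ is a product of $r$ factors of the forms
\[
(\theta-E)E^{-2}=-(t+D)E^{-2},\qquad(\theta-E^2)E^{-1}=-(tE^{-1}+D+DE^{-1}).
\]
The sequence $g$ is one of $E\beta$, $\beta+t\alpha$ and $-E^2\alpha$, so it is $t$-slow up to sign. Expand $U$ and apply \eqref{eq:slow} to each term. Since $2t/\theta^2\le4t$ and $t+2t/\theta\le4t$, this gives
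\begin{equation}
\label{eq:U}
|Ug|\le(4t)^r|g|.
\end{equation}
We distinguish two cases.
\smallskip

\noindent\textbf{Case 1:} $c\ne2\rho_i$. Here $g=E\beta$ if $c=1$, and $g=\beta+t\alpha$ otherwise. In both situations $\theta^\ell g(j)=h$. So $\lambda_\rho(P)=h$ if $r=0$, and $|\lambda_\rho(P)|\le(4t)^rh$ in general. This proves (1) and (2). Also $\lambda_\rho(P)\le2t$, while $\lambda_\rho(L_P)\ge0$ by (1) applied to $L_P$. This proves (3).
\smallskip

\noindent\textbf{Case 2:} $c=2\rho_i$. Here $g=-E^2\alpha$. If $r=0$, then $\lambda_\rho(P)=1+2t-\theta^\ell\alpha(j+2)$. Since $\alpha$ is increasing and bounded by $1$,
\[
h\le2t\le\lambda_\rho(P)\le1+2t-\theta^{d-1}\alpha(2)=\lambda_\rho(L_P).
\]
This gives (1) and (3). If $r=1$, then $Ug$ is a shift of $(E-\theta)\alpha$ or of $(E^2-\theta)\alpha$, so $\lambda_\rho(P)\ge0$. If $r\ge2$, then \eqref{eq:lambda} and \eqref{eq:U} give
\[
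|\lambda_\rho(P)|\le\theta^\ell(4t)^r(1+t)^2\alpha(j)\le5(4t)^{r-1}h.
\]
This proves (2). For $r\ge1$ we have $\lambda_\rho(P)\le4t$ by \eqref{eq:U}, and $\lambda_\rho(L_P)\ge0$, so (3) holds again.
\smallskip

It remains to prove (4). The sum of $B_y$ over $y\in J(\sigma_l,n)$ is $ED$, $-E$ or $E^2$ for $n=0,1,2$, respectively. Hence $\chi(P)=\pm\big((ED)^\ell B_c\beta\big)(j)$. By \eqref{eq:slow} and $t/\theta\le\theta$,
\[
|\chi(P)|\le\theta^\ell\big(\beta(j+1)+\beta(j+2)\big)\le(2+t)h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:asymptotic}]
Write $\Delta=\Delta(G)$. Under (a), the upper bound follows from Theorem \ref{th:upper}(2). Under (b), choose $\lceil2(d/\Delta)\ln N\rceil=o(d)$ coordinates independently and uniformly at random. Two given distinct elements of $G$ agree on all of them with probability at most $N^{-2}$. So some choice separates all pairs, and the upper bound follows from Theorem \ref{th:upper}(3).

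For the lower bound fix $0<\varepsilon<1$. Put $t=\varepsilon/(20N)$ under (a) and $t=\varepsilon/20$ under (b). In both cases $t\sqrt d\to\infty$. Let $\upsilon$ be the uniform probability on $\{0,1,2\}^d$, and define
\[
\omega_0:=\frac1N\Big(\sum_{\rho\in G}\lambda_\rho\pm\frac{1-\varepsilon}{2+t}\,\chi\Big),
\qquad
\omega:=\omega_0+\varepsilon\mu+72t\,\upsilon.
\]
We check the hypotheses of Theorem \ref{th:array} for large $d$ and then compute the central mass. Let $\sigma\in G$ and let $P$ be a $\sigma$-plate.
\smallskip

\noindent\textbf{Step 1:} $\omega(P)>0$. Since $r(\sigma)=0$, parts (1), (2) and (4) of Proposition \ref{prop:plates} give
\[
\omega_0(P)\ge\frac{(\varepsilon-5\Theta)h}N,\qquad\text{where}\quad
\Theta:=\sum_{\rho\in G:\ r(\rho)\ge1}(4t)^{\max\{r(\rho)-1,\,1\}}\le4tN.
\]
Under (a) we have $5\Theta\le\varepsilon$, so $\omega_0(P)\ge0$.

Assume (b). If $\ell<\Delta/2$, then every $\rho\in G\setminus\{\sigma\}$ has $r(\rho)\ge\Delta-\ell-1>\Delta/2-1$. Thus $\Theta\le N5^{2-\Delta/2}\to0$, and again $\omega_0(P)\ge0$ for large $d$. If $\ell\ge\Delta/2$, then for large $d$
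\[
\omega_0(P)\ge-20th\ge-\theta^\ell\ge-e^{-t\Delta/2}\ge-\frac{\varepsilon}{6dN}.
\]
In this case $\omega_0(P)+\varepsilon\mu(P)\ge0$ by \eqref{eq:mu}.

These estimates are uniform in $\sigma$ and $P$. Since $\upsilon(P)>0$, we get $\omega(P)>0$ in all cases. In particular, every layer has positive mass.
\smallskip

\noindent\textbf{Step 2:} $\omega(P)\le\omega(L_P)$. We may assume that $P\ne L_P$, so that $\upsilon(L_P\setminus P)\ge\frac19$. Part (3) of Proposition \ref{prop:plates}, together with part (4) for both $P$ and $L_P$, gives $\omega_0(L_P\setminus P)\ge-4t-2t-2t=-8t$. Hence $\omega(L_P\setminus P)\ge0$.
\smallskip

\noindent\textbf{Step 3:} the central cell. The total mass of $\lambda_\rho$ is $1+2t-\theta^d\alpha(0)$. That of $\chi$ is $\big((ED)^d\beta\big)(0)$, which is at most $t$ in absolute value. So
\[
\omega_{\rm tot}\le1+\varepsilon+75t\le1+5\varepsilon.
\]
By \eqref{eq:slow}, $|\lambda_\rho(1,\dots,1)|=|((ED)^d\alpha)(0)|\le1$. The arrays other than $\chi$ thus contribute $O(1)$ to the central cell. This is negligible, because $2^d/(N\sqrt d)\to\infty$ under both (a) and (b). Finally,
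\[
|\chi(1,\dots,1)|=\big((E+E^2)^d\beta\big)(0)=\sum_{k=0}^d\binom dk\beta(d+k).
\]
Take $R=(\sqrt d/t)^{1/2}$, so that $tR\to\infty$ and $R=o(\sqrt d)$. By Lemma \ref{lem:kernel}, the weights $\beta(d+k)$ with $|k-d/2|\le R$ add up to $1-o(1)$. Uniformly in this range, $\binom dk\sim2^{d+1}/\sqrt{2\pi d}$. Theorem \ref{th:array}, applied with each of the two signs in $\omega_0$, gives
\[
M^\pm(G)\ge(1-o(1))\,\frac{2(1-\varepsilon)}{(2+\varepsilon)(1+5\varepsilon)}\cdot\frac{2^d}{N\sqrt{2\pi d}}.
\]
Letting $\varepsilon\to0$ proves the lower bound.

If $G$ is a group, then reflection by $\sigma\in G$ maps $\lambda_\rho$ to $\lambda_{\rho+\sigma}$ and fixes $\chi$, $\mu$ and $\upsilon$. So it fixes $\omega$, and the quasi-copula constructed satisfies $Q^\sigma=Q$. The upper bound applies to invariant quasi-copulas because they belong to $\cQ_G$.
\end{proof}

\subsection{Comparison of the solutions and concluding remarks}
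\label{sub:conclusion}

Table \ref{tab} sets the minimal volumes from \cite[Table 1]{BOVZ} against those from Theorem \ref{th:all}. The rows agree for $d=2$, where every reflection of a quasi-copula is a quasi-copula.

\begin{table}[h!]
\caption{Minimal values of $V_Q(\cB)$ over all $Q\in\cQ_G$ and all boxes $\cB$.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$d$&2&3&4&5&6&7&8&9\\\hline
$G=\{0\}$&$-\frac13$&$-\frac45$&$-\frac97$&$-\frac{32}{13}$&$-\frac{75}{16}$&$-\frac{19}2$&$-\frac{55}3$&$-37$\\\hline
$G=\{0,1\}^d$&$-\frac13$&$-\frac12$&$-\frac35$&$-\frac23$&$-\frac57$&$-\frac34$&$-\frac79$&$-\frac45$\\\hline
\end{tabular}
\end{table}

The class in the second row has a probabilistic meaning. For every choice of one threshold per variable, the volumes of the $2^d$ resulting boxes form a probability distribution, and these distributions have consistent margins. Such families are called no-signalling. See \cite{OBC} and the references there for their relation to signed measures.

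For groups there is a bound that does not depend on the dimension. A subgroup $G$ of index $2^n$, $n\ge1$, projects injectively onto some $d-n$ coordinates, so Theorem \ref{th:upper}(3) gives
\[
M^\pm(G)\le\kappa(n).
\]
This is asymptotically sharp as $n\to\infty$ for $G=\{0\}^n\times\{0,1\}^{d-n}$. To see this, multiply an extremal $n$-quasi-copula by $u_{n+1}\cdots u_d$.

Theorem \ref{th:asymptotic} does not extend to all sets of subexponential size. By Proposition \ref{prop:hamming}, its conclusion fails for $G=H_n\times\{0\}^{d-n}$ whenever $n/\sqrt d\to\infty$, and here $\log_2N\le n$. On the other hand, Theorem \ref{th:upper}(2) proves the upper bound of Theorem \ref{th:asymptotic} for every $G$ with $\log N=o(\sqrt d)$. We do not know whether the lower bound holds in this whole range. The exact extreme volumes of radially symmetric quasi-copulas in a general dimension also remain open.

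\begin{thebibliography}{99}

\bibitem{ANS} C. Alsina, R.~B. Nelsen, B. Schweizer, \emph{On the characterization of a class of binary operations on distribution functions}, Statist. Probab. Lett. 17 (1993), 85--89.

\bibitem{AMD17} J.~J. Arias-Garc\'ia, R. Mesiar, B. De Baets, \emph{The unwalked path between quasi-copulas and copulas: stepping stones in higher dimensions}, Internat. J. Approx. Reason. 80 (2017), 89--99.

\bibitem{AMD20} J.~J. Arias-Garc\'ia, R. Mesiar, B. De Baets, \emph{A hitchhiker's guide to quasi-copulas}, Fuzzy Sets and Systems 393 (2020), 1--28.

\bibitem{BOVZ} M. Bel\v sak, M. Omladi\v c, M. Vuk, A. Zalar, \emph{Extreme values of the mass distribution associated with $d$-quasi-copulas via linear programming}, arXiv:2410.19339.

\bibitem{DDU} B. De Baets, H. De Meyer, M. \'Ubeda-Flores, \emph{Extremes of the mass distribution associated with a trivariate quasi-copula}, C. R. Acad. Sci. Paris, Ser. I 344 (2007), 587--590.

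\bibitem{DFQ} F. Durante, J. Fern\'andez-S\'anchez, J.~J. Quesada-Molina, \emph{Flipping of multivariate aggregation functions}, Fuzzy Sets and Systems 252 (2014), 66--75.

\bibitem{Fuchs} S. Fuchs, \emph{Multivariate copulas: transformations, symmetry, order and measures of concordance}, Kybernetika 50 (2014), 725--743.

\bibitem{GQRS} C. Genest, J.~J. Quesada-Molina, J.~A. Rodr\'iguez-Lallena, C. Sempi, \emph{A characterization of quasi-copulas}, J. Multivariate Anal. 69 (1999), 193--205.

\bibitem{GM} M. Grabisch, P. Miranda, \emph{Exact bounds of the M\"obius inverse of monotone set functions}, Discrete Appl. Math. 186 (2015), 7--12.

\bibitem{Ham} R.~W. Hamming, \emph{Error detecting and error correcting codes}, Bell System Tech. J. 29 (1950), 147--160.

\bibitem{Lit} N. Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning 2 (1988), 285--318.

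\bibitem{LP} T. Lux, A. Papapantoleon, \emph{Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free finance}, Ann. Appl. Probab. 27 (2017), 3633--3671; numbering as in arXiv:1602.08894.

\bibitem{NQRU} R.~B. Nelsen, J.~J. Quesada-Molina, J.~A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, \emph{Some new properties of quasi-copulas}, in: Distributions with Given Marginals and Statistical Modelling, Kluwer, Dordrecht, 2002, 187--194.

\bibitem{OBC} G. Oas, J. Acacio de Barros, C. Carvalhaes, \emph{Exploring non-signalling polytopes with negative probability}, arXiv:1404.3831.

\bibitem{OVZ1} M. Omladi\v c, M. Vuk, A. Zalar, \emph{Extreme mass distributions for quasi-copulas}, preprint, 2025.

\bibitem{OVZ2} M. Omladi\v c, M. Vuk, A. Zalar, \emph{Extreme mass distributions for $k$-increasing quasi-copulas}, preprint, 2025.

\bibitem{Sklar} A. Sklar, \emph{Fonctions de r\'epartition \`a $n$ dimensions et leurs marges}, Publ. Inst. Statist. Univ. Paris 8 (1959), 229--231.

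\bibitem{UF} M. \'Ubeda-Flores, \emph{Extreme values of the mass distribution associated with a tetravariate quasi-copula}, Fuzzy Sets and Systems (2023).

\end{thebibliography}

\end{document}
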